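# Overcoming the Maratos effect by the choice of the trust region radius

Claude

*Autonomous unpublished manuscript*

A monotone trust region algorithm is proposed for minimizing $f(x)+H(c(x))$, where $H$ is convex with Lipschitz constant $\sigma$. It makes no second-order corrections. If the iterates are bounded and the Hessian approximations are bounded and uniformly positive definite, then all limit points are stationary. If also a limit point has a unique multiplier and satisfies a second-order sufficiency condition, and if a Dennis–Moré condition holds, then convergence is $N$-step superlinear, with $N=O(\sqrt\sigma)$ and a bounded number of function values per iteration.

Lower bounds are proved for exact penalty functions of equality constraints with definite curvature, when $\sigma$ is large, on an open set of starting points. Monotone trust region methods need $\Omega(\sqrt\sigma)$ steps to halve the error, and monotone line search methods need $\Omega(\sigma)$ steps. Further, a ratio test with any fixed positive threshold limits trust region methods to linear convergence, whatever the choice of radii.

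*Key words:* Composite optimization, exact penalty functions, Maratos effect, superlinear convergence, trust regions.

## 1. Introduction

We study the problem

$$\text{minimize}\quad \phi(x)=f(x)+H(c(x)),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, and $H$ is convex with Lipschitz constant $\sigma$. Vector norms are Euclidean. The choice $H(u)=\sigma\|u\|$ gives an exact penalty function for the constraints $c(x)=0$. Other choices cover inequality constraints and minimax problems. We write $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$, and a subscript $k$ indicates evaluation at the iterate $x_k$.

The classical trust region algorithm for (1.1) is due to Fletcher (1982a). It forms the model

$$\Phi_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd+H(c_k+A_k^Td), \tag{1.2}$$

where $B_k$ is symmetric, and takes its trial step from the subproblem

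$$\text{minimize}\quad\Phi_k(d)\quad\text{subject to}\quad\|d\|\le\Delta. \tag{1.3}$$

Arbitrarily near a solution, the step that gives fast convergence may increase $\phi$ (Maratos, 1978). Yuan (1984) showed that the algorithm can therefore converge only linearly.

The established remedies are of three kinds.

- One may correct the step (Fletcher, 1982b; Mayne and Polak, 1982; Yuan, 1985; Byrd, Schnabel and Shultz, 1987; and recently Dimou and O'Neill, 2026).
- One may allow $\phi$ to increase (Chamberlain, Powell, Lemaréchal and Pedersen, 1982; Panier and Tits, 1991; Berahas, Bollapragada and Shi, 2024).
- One may replace $\phi$ by a differentiable function, as Powell and Yuan (1991) do.

We ask whether superlinear convergence can be obtained without any of them. Two remarks in the final section of Powell and Yuan (1991) suggest where to look. One is that a short trust region step can still remove the linearized constraint violation, whereas a short line search step removes only a fraction of it. The other is that a test for sufficient decrease may reject valuable steps. We find that, if the first property is exploited and very small decreases are permitted, then the choice of $\Delta$ alone overcomes the Maratos effect.

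Our main result is Theorem 4.6. It gives $N$-step superlinear convergence with $N=O(\sqrt\sigma)$, for bounded and uniformly positive definite matrices $B_k$ that satisfy a Dennis–Moré condition. The solution must have a unique multiplier and satisfy a second-order sufficiency condition, but $H$ need not be polyhedral and strict complementarity is not required.

Theorem 5.4 shows, for equality constraints with definite curvature and large $\sigma$, that the order $\sqrt\sigma$ is optimal and that no monotone line search attains it. It also shows that superlinear convergence is lost under every radius rule if the ratio of actual to predicted reduction must exceed a fixed positive number. Yuan's example concerns one rule and one sequence of iterates.

The mechanism is as follows. When the full step fails, we choose the radius so that $\phi$ hardly decreases. Progress along the constraints is then converted into constraint violation, which the next step removes, and this pays for a longer step. The two parts of $\phi$ behave like the potential and kinetic energies of an oscillator, and the full step succeeds within about a quarter of a period.

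Several ingredients are borrowed. The fact that a violation can pay for a later step underlies the watchdog technique of Chamberlain et al. (1982). Two-sided tests on the ratio go back to Goldstein (1965), and searching over radii within an iteration is described by Dennis and Schnabel (1983). Curtis, Robinson and Samadi (2017) accept steps with small ratios for another purpose. The local convergence of undamped steps is studied by Boggs, Tolle and Wang (1982), Bonnans (1994) and Sarabi (2020).

Section 2 states the algorithm. Its global and local convergence are analysed in Sections 3 and 4. The lower bounds are proved in Section 5, and Section 6 discusses the scope of the results.

## 2. The algorithm

Let $B_k$ be positive definite. We call the minimizer $\hat d_k$ of $\Phi_k$ the *full step*, and we put $\hat\Delta_k=\|\hat d_k\|$. For $0<\Delta\le\hat\Delta_k$, let $d_k(\Delta)$ be the solution of (1.3), which has length $\Delta$. The predicted reduction and the ratio are

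$$p_k(\Delta)=\phi(x_k)-\Phi_k(d_k(\Delta)),\qquad r_k(\Delta)=\frac{\phi(x_k)-\phi(x_k+d_k(\Delta))}{p_k(\Delta)}. \tag{2.1}$$

The integer $j$ below counts consecutive iterations on which the full step has failed.

**Step 0.** Choose $x_1$ and $B_1$. Set $k=1$ and $j=0$.

**Step 1.** Calculate $\hat d_k$, and stop if it is zero. Otherwise set

$$\delta_k=\max\{(j+2)^{-2},\ \min[\tfrac14,\hat\Delta_k]\}. \tag{2.2}$$

**Step 2.** If $r_k(\hat\Delta_k)\ge\frac12\delta_k$, set $d_k=\hat d_k$ and $j=0$, and go to Step 4.

**Step 3.** Find $\Delta_k\in(0,\hat\Delta_k)$ such that

$$\tfrac12\delta_k\le r_k(\Delta_k)\le\delta_k. \tag{2.3}$$

Set $d_k=d_k(\Delta_k)$ and increase $j$ by one. Such a step is called *restricted*.

**Step 4.** Set $x_{k+1}=x_k+d_k$, choose $B_{k+1}$, increase $k$ by one, and return to Step 1.

The upper bound in (2.3) is the unusual feature, since it forbids a restricted step from reducing $\phi$ by much.

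The search of Step 3 keeps an interval $[\Delta^-,\Delta^+]$, initially $[0,\hat\Delta_k]$. It maintains $r_k(\Delta^+)<\frac12\delta_k$, and $r_k(\Delta^-)>\delta_k$ whenever $\Delta^->0$. It repeats the following cycle, stopping as soon as (2.3) is achieved.

(i) Evaluate $r_k$ at the midpoint, and let the midpoint replace the appropriate end of the interval.

(ii) If $\Delta^->0$, evaluate $r_k$ at a point of the interval where $|\tilde r(\Delta)-\frac34\delta_k|\le\frac18\delta_k$.

To define $\tilde r$, we introduce the remainders

$$R^f(d)=f(x_k+d)-f_k-g_k^Td,\qquad R^c(d)=c(x_k+d)-c_k-A_k^Td,$$

which give the identity

$$\phi(x_k+d)=f_k+g_k^Td+R^f(d)+H(c_k+A_k^Td+R^c(d)). \tag{2.4}$$

Then $\tilde r(\Delta)$ is the ratio (2.1), except that in (2.4) the remainders are replaced by linear interpolation in $\Delta$ between their known values at $\Delta^-$ and $\Delta^+$. This function is continuous by Lemma 3.2 below, and it agrees with $r_k$ at both ends. Hence the point in (ii) can be found by bisection, without new values of $f$ or $c$.

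## 3. Global convergence

A point $x$ is stationary if $g(x)+A(x)y=0$ for some $y\in\partial H(c(x))$. The algorithm stops only at such a point. From now on we suppose that it does not stop.

**Assumptions 3.1.** (a) The sequence $\{x_k\}$ is bounded.

(b) There are positive constants $b$ and $\bar b$ such that the eigenvalues of every $B_k$ are in $[b,\bar b]$.

The optimality conditions for $d=d_k(\Delta)$ are

$$g_k+(B_k+\mu I)d+A_ky=0,\qquad y\in\partial H(c_k+A_k^Td),\qquad \mu\ge0, \tag{3.1}$$

where we take $\mu=0$ for the full step. Since $\|y\|\le\sigma$, the full steps are bounded, so all trial points lie in a closed ball $\Omega$. We put

$$\Gamma(x)=\|\nabla^2f(x)\|+\sigma\|\nabla^2c(x)\|,$$

using the norms of bilinear maps, and we let $\Gamma\ge b$ be an upper bound on $\Gamma(x)$ in $\Omega$. Taylor's theorem gives

$$\phi(x_k+d)-\Phi_k(d)\le\tfrac12\Gamma\|d\|^2, \tag{3.2}$$

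$$|R^f(d)-R^f(d')|+\sigma\|R^c(d)-R^c(d')\|\le\Gamma\hat\Delta_k\|d-d'\|, \tag{3.3}$$

for $\|d\|,\|d'\|\le\hat\Delta_k$.

**Lemma 3.2.** *For $0<\Delta\le\Delta'\le\hat\Delta_k$ we have*

$$p_k(\Delta)\ge(\mu+\tfrac12b)\Delta^2,\qquad p_k(\Delta)\ge\tfrac12b\Delta\hat\Delta_k, \tag{3.4}$$

$$\|d_k(\Delta')-d_k(\Delta)\|^2\le\Delta'^2-\Delta^2. \tag{3.5}$$

**Proof.** Write $d=d_k(\Delta)$ and $d'=d_k(\Delta')$. By (3.1), $-\mu d$ is a subgradient of $\Phi_k$ at $d$, so strong convexity gives the first part of (3.4). Comparing $d$ with $(\Delta/\hat\Delta_k)\hat d_k$ shows that $p_k(\Delta)\ge(\Delta/\hat\Delta_k)p_k(\hat\Delta_k)$, which gives the second part.

If $\Delta<\Delta'$, then $\mu>0$, and $0\ge\Phi_k(d')-\Phi_k(d)\ge-\mu d^T(d'-d)$. Thus $d^T(d'-d)\ge0$, which is equivalent to (3.5). □

**Lemma 3.3.** *Let $\tau=b/(2\Gamma)$. If $r_k(\Delta)\le\frac14$, then*

$$\Delta\ge\tau\hat\Delta_k,\qquad p_k(\Delta)\le\Gamma\Delta^2,\qquad\mu\le\Gamma. \tag{3.6}$$

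*Further, Step 3 requires $O(\log[\Gamma/(b\delta_k)])$ evaluations of $f$ and $c$.*

**Proof.** Inequality (3.2) states that $(1-r_k(\Delta))p_k(\Delta)\le\frac12\Gamma\Delta^2$. Together with (3.4), this gives (3.6).

After $\ell$ bisections the interval has length $2^{-\ell}\hat\Delta_k$, and $\Delta^+\ge\tau\hat\Delta_k$. Hence $\Delta^-\ge\frac12\tau\hat\Delta_k$ once $2^{-\ell}\le\frac12\tau$. For $\Delta$ in the interval, (3.5) then shows that

$$\|d_k(\Delta)-d_k(\Delta^\pm)\|\le2^{(1-\ell)/2}\hat\Delta_k,$$

and (3.4) shows that $p_k(\Delta)\ge\frac14b\tau\hat\Delta_k^2$. Therefore (2.4) and (3.3) imply

$$|\tilde r(\Delta)-r_k(\Delta)|\le2\tau^{-2}\,2^{(1-\ell)/2}.$$

When $\ell\ge1+2\log_2[16/(\delta_k\tau^2)]$, the right-hand side is at most $\frac18\delta_k$, so the point of (ii) satisfies (2.3). □

**Theorem 3.4.** *Under Assumptions 3.1, $\hat d_k$ tends to zero, and every limit point of $\{x_k\}$ is stationary.*

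**Proof.** Conditions (2.2), (3.4) and (3.6) give

$$\phi(x_k)-\phi(x_{k+1})\ge\tfrac14b\tau\hat\Delta_k^2\min[\tfrac14,\hat\Delta_k].$$

Since $\phi$ is bounded below on $\Omega$, we have $\hat\Delta_k\to0$. We now pass to the limit in (3.1) for the full steps, using $\|y\|\le\sigma$ and the closedness of the graph of $\partial H$. □

## 4. Local superlinear convergence

Let $x^*$ be a limit point of the iterates, and let an asterisk denote evaluation there. The critical cone is $\mathcal K=\{v:\phi'(x^*;v)=0\}$.

**Assumptions 4.1.** (a) There is exactly one $y^*\in\partial H(c^*)$ such that $g^*+A^*y^*=0$.

(b) There is a constant $m_0>0$ such that $v^TWv\ge m_0\|v\|^2$ for all $v\in\mathcal K$, where $W=\nabla^2L(x^*)$ and $L=f+y^{*T}c$.

Let $P$ be the orthogonal projection onto the span of $\mathcal K$. We measure the accuracy of $B_k$ by

$$\varepsilon_k=\|P(B_k-W)d_k\|/\|d_k\|. \tag{4.1}$$

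**Assumption 4.2.** The numbers $\varepsilon_k$ tend to zero.

Suppose, for example, that $H=\sigma\|\cdot\|$, that $c^*=0$, that $A^*$ has full column rank, and that $\sigma>\|y^*\|$. Then $\mathcal K$ is the null space of $A^{*T}$, and these conditions on $W$ and $B_k$ are those of Section 4 of Powell and Yuan (1991). In this case they are compatible with Assumption 3.1(b) even if $W$ is indefinite, because adding a multiple of $A^*A^{*T}$ to $B_k$ does not alter (4.1).

We define

$$\kappa=\max\{1,\Gamma(x^*)/m_0\},\qquad N=\lceil5\sqrt\kappa\,\rceil+1. \tag{4.2}$$

We shift the origin so that $x^*=0$, and we write $e_k=\|x_k\|$. The convex function

$$G(w)=H(w)-H(c^*)-y^{*T}(w-c^*)$$

is nonnegative, and it provides the decomposition

$$\phi(x)-\phi^*=L(x)-L^*+G(c(x))=\tfrac12x^TWx+G(c(x))+o(\|x\|^2). \tag{4.3}$$

The following implication will be used repeatedly:

$$t\downarrow0,\quad (w-c^*)/t\to A^{*T}v,\quad G(w)=O(t^2)\quad\Longrightarrow\quad v\in\mathcal K. \tag{4.4}$$

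It holds because $G(w)/t$ tends to $H'(c^*;A^{*T}v)+g^{*T}v=\phi'(x^*;v)$.

**Lemma 4.3.** *Under Assumptions 4.1, $\phi(x)-\phi^*\ge\frac14m_0\|x\|^2$ near $x^*$. If Assumptions 3.1 hold too, then $x_k\to x^*$.*

**Proof.** If the inequality failed on a sequence that tends to zero, then (4.3) and (4.4) would provide a unit vector $v\in\mathcal K$ with $\frac12v^TWv\le\frac14m_0$. This contradicts Assumption 4.1(b).

Further, $\phi(x_k)$ decreases to $\phi^*$ and the steps tend to zero. Hence the iterates eventually cannot leave any given small ball about $x^*$. □

Let $\mu_k$ and $y_k$ be the multipliers (3.1) of the accepted step, and let $w_k=c_k+A_k^Td_k$. The next two lemmas do not need Assumption 4.2. Their order symbols refer to the limit $x_k\to x^*$, and they are uniform with respect to $j$ and to matrices that satisfy Assumption 3.1(b).

**Lemma 4.4.** *We have $\hat\Delta_k=O(e_k)$, $\mu_k=O(1)$ and $y_k\to y^*$. Moreover,*

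$$A_k(y_k-y^*)=-Wx_k-(B_k+\mu_kI)d_k+o(e_k), \tag{4.5}$$

$$G(w_k)+x_{k+1}^T[Wx_k+(B_k+\mu_kI)d_k]\le o(e_k^2), \tag{4.6}$$

$$\Phi_k(d_k)-\phi^*=\tfrac12x_k^TWx_k+x_k^TWd_k+\tfrac12d_k^TB_kd_k+G(w_k)+o(e_k^2). \tag{4.7}$$

*In particular $G(w_k)=O(e_k^2)$. If the step is restricted, then $\phi(x_k)-\phi^*=O(e_k^2)$.*

**Proof.** Let $d$, $\mu$ and $y$ satisfy (3.1), and put $w=c_k+A_k^Td$. Then

$$A_k(y-y^*)=-\nabla L(x_k)-(B_k+\mu I)d,\qquad w-c^*=A_k^T(x_k+d)+O(e_k^2).$$

Since $y-y^*\in\partial G(w)$ and $G(c^*)=0$, it follows that

$$0\le G(w)\le(y-y^*)^T(w-c^*)=-(x_k+d)^T[\nabla L(x_k)+(B_k+\mu I)d]+O(\|y-y^*\|e_k^2). \tag{4.8}$$

For the full step, this inequality gives $b\|d\|^2=O(e_k\|d\|+e_k^2)$, so $\hat\Delta_k=O(e_k)$.

The multipliers $\mu_k$ are bounded by (3.6). Hence (3.1) shows that every limit point of the bounded vectors $y_k$ is a multiplier at $x^*$, so $y_k\to y^*$. Now $\nabla L(x_k)=Wx_k+o(e_k)$ gives (4.5), and (4.8) gives (4.6). Equation (4.7) follows from the identity

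$$\Phi_k(d_k)-\phi^*=L(x_k)-L^*+\nabla L(x_k)^Td_k+\tfrac12d_k^TB_kd_k+G(w_k).$$

For a restricted step, the predicted reduction is $O(e_k^2)$ by (3.6). Adding it to (4.7) proves the last assertion. □

The next lemma is the central part of the analysis.

**Lemma 4.5.** *For every $\epsilon>0$ there exists $\theta>0$ with the following property. If $e_k\le\theta$ and $\varepsilon_k,\dots,\varepsilon_{k+N-1}\le\theta$, then at least one of the steps $d_k,\dots,d_{k+N-1}$ is a full step, and $e_{k+N}\le\epsilon e_k$.*

**Proof.** Otherwise there is a sequence of groups of $N$ consecutive iterations, possibly from different calculations, for which the conclusion fails although $t=e_k$ and the numbers $\varepsilon_{k+i}$ tend to zero.

Lemma 4.4 gives $e_{k+i}=O(t)$. By taking a subsequence, we may assume that the pattern of full and restricted steps is fixed, and that the limits

$$z_i=\lim\frac{x_{k+i}}t,\qquad\bar\mu_i=\lim\mu_{k+i},\qquad V_{i+1}=\tfrac12z_{i+1}^TWz_{i+1}+\lim\frac{G(w_{k+i})}{t^2}$$

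exist. We put $s_i=z_{i+1}-z_i$. By (4.4), $z_{i+1}\in\mathcal K$ for $0\le i<N$, so $V_{i+1}\ge\frac12m_0\|z_{i+1}\|^2$. Because $\varepsilon_{k+i}\to0$, the limit of (4.6) is

$$V_{i+1}+\tfrac12z_{i+1}^TWz_{i+1}\le-\bar\mu_i\,z_{i+1}^Ts_i. \tag{4.9}$$

If some step is full, then $\bar\mu_i=0$, so $z_{i+1}=0$. Thus $e_{k+N}=O(e_{k+i+1})=o(t)$, and the conclusion does not fail. Therefore all $N$ steps are restricted.

We record three consequences of (4.9):

$$s_0\ne0,\qquad\|s_i\|\le\|z_i\|,\qquad\bar\mu_i\|s_i\|\ge(2m_0V_{i+1})^{1/2}. \tag{4.10}$$

The first holds because $s_0=0$ would imply $z_1=0$, whereas $\|z_0\|=1$. The second holds because $z_{i+1}^Ts_i\le0$. For the third, if $z_{i+1}=0$ then $V_{i+1}=0$, and otherwise

$$\bar\mu_i\|s_i\|\ge V_{i+1}/\|z_{i+1}\|+\tfrac12m_0\|z_{i+1}\|\ge(2m_0V_{i+1})^{1/2}.$$

By the last part of Lemma 4.4 and the monotonicity of $\phi$, we may assume that the limits

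$$E_i=\lim\,(\phi(x_{k+i})-\phi^*)/t^2$$

exist. Then (4.3) and (4.4) show that $z_0\in\mathcal K$. We define $V_0=E_0$ and $T_i=E_i-V_i$, so that $T_0=0$. Every $s_i$ is now in the span of $\mathcal K$, which implies

$$s_i^TWs_i=\lim d_{k+i}^TB_{k+i}d_{k+i}/t^2\ge0. \tag{4.11}$$

Next we bound the decrease in $V_i$. Let $w'=w_{k+i-1}$ if $i\ge1$, and let $w'=c_k$ if $i=0$. In both cases

$$V_i=\tfrac12z_i^TWz_i+\lim G(w')/t^2,\qquad w'-w_{k+i}=-A_{k+i}^Td_{k+i}+O(t^2).$$

The convexity of $G$, the limit $y_{k+i}\to y^*$, and equations (4.5) and (4.11) give

$$\lim\frac{G(w')-G(w_{k+i})}{t^2}\ge\lim\frac{(y_{k+i}-y^*)^T(w'-w_{k+i})}{t^2}=s_i^TWz_i+s_i^TWs_i+\bar\mu_i\|s_i\|^2.$$

It follows that

$$V_i-V_{i+1}\ge\tfrac12s_i^TWs_i+\bar\mu_i\|s_i\|^2\ge\|s_i\|(2m_0V_{i+1})^{1/2}, \tag{4.12}$$

where the last inequality uses (4.10).

Now we use the rule (2.3). By (4.7) and (4.11), $(\Phi_{k+i}(d_{k+i})-\phi^*)/t^2$ tends to $V_{i+1}$. Hence the scaled predicted reduction tends to

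$$\bar p_i=E_i-V_{i+1}=T_i+V_i-V_{i+1},$$

and $T_{i+1}$ is the limit of $[\phi(x_{k+i+1})-\Phi_{k+i}(d_{k+i})]/t^2$. On iteration $k+i$ we have $j\ge i$, so the ratio is eventually at most $\bar\delta_i=(i+2)^{-2}$. Using also (3.2), with $\Gamma$ arbitrarily close to $\Gamma(x^*)$, we obtain

$$(1-\bar\delta_i)(T_i+V_i-V_{i+1})\le T_{i+1}\le\tfrac12\kappa m_0\|s_i\|^2,\qquad0\le i<N. \tag{4.13}$$

Since $\bar p_0\ge\frac12b\|s_0\|^2>0$, the numbers $T_1,\dots,T_N$ are positive. For $i<N$, conditions (4.10), (4.12) and (4.13) give

$$\tfrac34T_i\le T_{i+1}\le\tfrac12\kappa m_0\|z_i\|^2\le\kappa V_i.$$

Thus $V_i>0$, and the numbers $\rho_i=(T_i/V_i)^{1/2}$ satisfy $\rho_i^2\le\frac43\kappa$. Conditions (4.12) and (4.13) also give

$$V_i-V_{i+1}\ge2(T_{i+1}V_{i+1}/\kappa)^{1/2}.$$

We substitute this bound into the identity $\bar p_i=\rho_i^2V_{i+1}+(1+\rho_i^2)(V_i-V_{i+1})$. Dividing the first part of (4.13) by $V_{i+1}$, we find

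$$\frac{\rho_{i+1}^2}{1-\bar\delta_i}\ge\rho_i^2+\frac2{\sqrt\kappa}\,\rho_{i+1}(1+\rho_i^2),\qquad0\le i\le N-2. \tag{4.14}$$

It remains to show that this recurrence cannot last for so long. Let

$$a_i^2=\prod_{l<i}(1-\bar\delta_l)=\frac{i+2}{2i+2}\in(\tfrac12,1],\qquad u_i=\frac{\rho_i}{a_i},\qquad\nu=(2\kappa)^{-1/2}.$$

Then (4.14) implies $u_{i+1}^2-u_i^2\ge2\nu u_{i+1}(1+u_i^2)$. Since $u_{i+1}>0$, we deduce

$$u_{i+1}\ge u_i+\nu(1+u_i^2).$$

Further, $\nu u_i\le2/\sqrt3$. The addition formula for the tangent, with the bound $\arctan x\ge0.96x$ on $[0,0.33]$, now yields

$$\arctan u_{i+1}-\arctan u_i\ge\arctan\frac\nu{1+\nu u_i}\ge\arctan\frac{0.328}{\sqrt\kappa}>\frac\pi{10\sqrt\kappa}.$$

There are $N-1\ge5\sqrt\kappa$ of these increments, so $\arctan u_{N-1}>\frac12\pi$. This contradiction completes the proof. □

**Theorem 4.6.** *Let Assumptions 3.1, 4.1 and 4.2 hold, and let $N$ have the value (4.2). Then $x_k\to x^*$, eventually any $N$ consecutive iterations include a full step, and*

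$$\lim_{k\to\infty}\frac{\|x_{k+N}-x^*\|}{\|x_k-x^*\|}=0. \tag{4.15}$$

*For large $k$, each iteration requires one evaluation of first derivatives and $O(\log(2\kappa\Gamma/b))$ evaluations of $f$ and $c$.*

**Proof.** The first three assertions follow from Lemmas 4.3 and 4.5. Eventually $j<N$, so $\delta_k\ge(N+1)^{-2}$, and Lemma 3.3 gives the last one. □

Assumption 4.2 can be avoided by specifying an update. Let $\mathcal B$ be a closed convex set of symmetric matrices whose eigenvalues are in $[b,\bar b]$. It may impose a sparsity pattern. Given $B_k\in\mathcal B$, let $B'$ be the symmetric matrix nearest to $B_k$ that satisfies

$$B'd_k=g_{k+1}-g_k+(A_{k+1}-A_k)y_k,$$

and let $B_{k+1}$ be the element of $\mathcal B$ nearest to $B'$, both in the Frobenius norm. This is the update of Powell (1970) followed by a projection. Jiang, Jin and Mokhtari (2023) control eigenvalues in a related way.

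**Corollary 4.7.** *If this update is used, if Assumptions 3.1(a) and 4.1 hold, and if $W\in\mathcal B$, then $\|x_k-x^*\|^{1/k}\to0$.*

**Proof.** Put $F_k=B_k-W$ and $s=d_k/\|d_k\|$. By Lemmas 4.3 and 4.4, $B'd_k=Wd_k+o(\|d_k\|)$. Hence

$$B'-W=(I-ss^T)F_k(I-ss^T)+o(1).$$

The projection does not increase the distance to $W$, so

$$\|F_{k+1}\|_F^2\le\|F_k\|_F^2-\varepsilon_k^2+o(1).$$

Therefore the mean of $\varepsilon_1^2,\dots,\varepsilon_k^2$ tends to zero.

Fix $\epsilon>0$, and divide the iterations into consecutive groups of $N$. By Lemma 4.5, all but a vanishing fraction of the groups multiply the error by at most $\epsilon$. By Lemma 4.4, the others multiply it by a bounded factor. Thus $\limsup e_k^{1/k}\le\epsilon^{1/N}$, and $\epsilon$ is arbitrary. □

The next corollary applies, for instance, when one of the constraints defines a sphere.

**Corollary 4.8.** *In Theorem 4.6, let $H=\sigma\|\cdot\|$, $c^*=0$ and $\sigma>\|y^*\|$. Suppose that no nonzero vector $v$ satisfies $v^T\nabla^2c_i(x^*)v=0$ for all $i$. Then eventually every step is a full step, and convergence is Q-superlinear.*

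**Proof.** For large $k$ we have $\|y_k\|<\sigma$, so $w_k=0$. Hence $G(c_{k+1})$ is at least a positive multiple of $\|d_k\|^2$.

If $d_k$ is a full step, then the argument after (4.9) gives $e_{k+1}=o(e_k)$. Equation (4.3) now shows that $(\phi(x_{k+1})-\phi^*)/e_{k+1}^2\to\infty$ on such iterations. By Lemma 4.4, the next step is full too when $k$ is large. Theorem 4.6 supplies a full step to begin this induction. □

## 5. Lower bounds for equality constraints

In this section $H=\sigma\|\cdot\|$. The functions $f$ and $c$ are fixed, and we study the dependence on $\sigma$. We continue to take $x^*=0$.

**Assumptions 5.1.** (a) We have $c^*=0$ and $g^*+A^*y^*=0$. The matrix $A^*$ has rank $m<n$, and $W$ is positive definite on the null space of $A^{*T}$.

(b) For some unit vector $\xi$, the matrix $\sum_i\xi_i\nabla^2c_i(x^*)$ is positive definite on this null space.

(c) We have $\|B_k\|\le\bar b$ for all $k$. These matrices may be indefinite.

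We consider sequences that stay in a small ball $U$ about $x^*$, and we do not count rejected trial steps. A *line search sequence* has the form $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ and

$$c_k+A_k^Td_k=0,\qquad g_k+B_kd_k\in\operatorname{range}(A_k). \tag{5.1}$$

A *trust region sequence* has the form $x_{k+1}=x_k+d_k$, where $w_k=c_k+A_k^Td_k$ satisfies

$$w_k=0\qquad\text{or}\qquad\|c_k\|-\|w_k\|\ge b_0\|d_k\|, \tag{5.2}$$

and where $b_0>0$ is independent of $\sigma$. The following lemma explains this name.

**Lemma 5.2.** *For large $\sigma$ and small $U$, condition (5.2) holds for the solutions of (1.3) with arbitrary radii. It also holds for the steps of Powell and Yuan (1991).*

**Proof.** Let $s>0$ be a lower bound on the singular values of $A(x)$ in $U$. If a solution of (1.3) has $w_k\ne0$, then the equation in (3.1) holds with $y=\sigma w_k/\|w_k\|$. It implies

$$\mu\|d_k\|\ge\sigma s-\|g_k\|-\bar b\|d_k\|.$$

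Its scalar product with $d_k$ then gives

$$\sigma(\|c_k\|-\|w_k\|)\ge\mu\|d_k\|^2+d_k^TB_kd_k+g_k^Td_k\ge(\sigma s-2\|g_k\|-2\bar b\|d_k\|)\|d_k\|.$$

Thus $b_0=\frac12s$ is suitable.

Lemma 3.3 of Powell and Yuan (1991) states that their steps satisfy

$$\|c_k\|-\|w_k\|\ge\min\{\|c_k\|,\ b_2\Delta_k/\|A_k^+\|\},$$

where $\Delta_k\ge\|d_k\|$ and $b_2$ is a positive constant. This implies (5.2). □

We take $\sigma\ge2\|y^*\|+1$, so that $\frac12\sigma\|u\|\le G(u)\le2\sigma\|u\|$. By Assumption 5.1(b), adding a large multiple of $A^*A^{*T}$ to $\sum_i\xi_i\nabla^2c_i(x^*)$ makes it positive definite. Hence there are constants $0<m_1\le1\le M$, independent of $\sigma$, such that, for $x$ and $x+d$ in $U$,

$$m_1\|d\|^2\le\xi^T[c(x+d)-c(x)-A(x)^Td]+M\|A(x)^Td\|^2, \tag{5.3}$$

$$|L(x+d)-L(x)|+|\nabla L(x)^Td+\tfrac12d^TB_kd|\le M(\|x\|\|d\|+\|d\|^2), \tag{5.4}$$

and $\|y^*\|\|A(x)\|\le M$.

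The usual ratio test, with a threshold $\eta\in(0,1)$, is the condition

$$\phi(x_k)-\phi(x_{k+1})\ge\eta\,[\phi(x_k)-\Phi_k(d_k)]. \tag{5.5}$$

**Lemma 5.3.** *Let $\sigma\ge\max\{256M/(m_1\eta^2),\,2M/b_0\}$, and define*

$$\vartheta=\frac{256M^2}{m_1\eta^2\sigma},\qquad\bar t=\frac{64M}{m_1\eta\sigma}.$$

*If $U$ is sufficiently small, then conditions (5.2), (5.5) and $G(c_k)\le\vartheta e_k^2$ imply*

$$\|d_k\|\le\bar te_k\qquad\text{and}\qquad G(c_{k+1})\le\vartheta e_{k+1}^2.$$

**Proof.** The predicted reduction is $G(c_k)-G(w_k)-\nabla L(x_k)^Td_k-\frac12d_k^TB_kd_k$. Hence (4.3), (5.4) and (5.5) give

$$G(c_{k+1})\le G(c_k)-\eta[G(c_k)-G(w_k)]+M(e_k\|d_k\|+\|d_k\|^2). \tag{5.6}$$

First suppose that $w_k=0$. Since $\|c_k\|=O(e_k^2)$, inequality (5.3) implies, for small $U$,

$$\tfrac12\sigma m_1\|d_k\|^2\le G(c_{k+1})+\vartheta e_k^2.$$

Combining this with (5.6) and $\sigma m_1\ge4M$, we find that

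$$\tfrac14\sigma m_1\|d_k\|^2\le2\vartheta e_k^2+Me_k\|d_k\|.$$

Now $\frac14\sigma m_1\bar t^2=4\vartheta$ and $M\bar t=\frac14\eta\vartheta$, so this inequality forces $\|d_k\|\le\bar te_k$. Because $\bar t\le\frac14\eta$, condition (5.6) then gives

$$G(c_{k+1})\le[(1-\eta)\vartheta+2M\bar t]e_k^2=(1-\tfrac12\eta)\vartheta e_k^2\le\vartheta(1-\bar t)^2e_k^2\le\vartheta e_{k+1}^2.$$

Alternatively, suppose that $w_k\ne0$. Then $\|d_k\|\le\|c_k\|/b_0=O(e_k^2)$, which is at most $\bar te_k$ for small $U$. Further,

$$G(c_k)-G(w_k)\ge(\sigma b_0-M)\|d_k\|\ge\tfrac12\sigma b_0\|d_k\|.$$

For small $U$, it follows from (5.6) that

$$G(c_{k+1})\le\vartheta e_k^2-2\vartheta e_k\|d_k\|\le\vartheta e_{k+1}^2.\qquad\square$$

**Theorem 5.4.** *Under Assumptions 5.1 there are positive constants $\sigma_0$ and $m_2$, depending only on $f$, $c$, $x^*$, $\bar b$ and $b_0$, with the following property. For each $\sigma\ge\sigma_0$ and $\eta\in(0,1)$ there is a ball $U$ such that the statements below hold for every sequence in $U$ on which $\phi$ does not increase and which starts in the nonempty open set defined by*

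$$\|c(x_1)\|<\|x_1-x^*\|^2/\sigma^2. \tag{5.7}$$

(a) *A trust region sequence needs at least $\sqrt\sigma/m_2$ steps to halve the initial error.*

(b) *A line search sequence needs at least $\sigma/m_2$ steps to halve the initial error.*

(c) *If a trust region sequence satisfies (5.5) on every step, and if $\sigma\ge m_2/\eta^2$, then*

$$\|x_{k+1}-x^*\|\ge\Big(1-\frac{m_2}{\eta\sigma}\Big)\|x_k-x^*\|\quad\text{for all }k. \tag{5.8}$$

**Proof.** Condition (5.7) gives $G(c(x_1))\le2e_1^2/\sigma\le\vartheta e_1^2$. Therefore (c) follows from Lemma 5.3 by induction.

In the rest of the proof, the constants in order symbols are independent of $\sigma$. Conditions (4.3) and (5.7) give $\phi(x_k)-\phi^*=O(e_1^2)$. Since $\phi$ increases with $\sigma$, the growth estimate of Lemma 4.3 is uniform in $\sigma$, so $e_k=O(e_1)$. Then (4.3) implies $G(c_k)=O(e_1^2)$, which is the bound

$$\|c_k\|=O(e_1^2/\sigma)\quad\text{for all }k. \tag{5.9}$$

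For a trust region step with $w_k=0$, inequality (5.3) gives $m_1\|d_k\|^2\le\|c_{k+1}\|+M\|c_k\|^2$. If $w_k\ne0$, then $\|d_k\|\le\|c_k\|/b_0$. In both cases $\|d_k\|=O(e_1/\sqrt\sigma)$, which proves (a).

For a line search sequence, we apply (5.3) to the step $\alpha_kd_k$. We choose $U$ so small that $M\alpha_k\|c_k\|=M\|A_k^T(x_{k+1}-x_k)\|\le1$. Thus we obtain

$$m_1\|\alpha_kd_k\|^2\le\xi^T(c_{k+1}-c_k)+2\alpha_k\|c_k\|. \tag{5.10}$$

Let $P_k$ project onto the null space of $A_k^T$. Then

$$c_k=A^{*T}x_k+o(e_k),\qquad P_kg_k=PWx_k+o(e_k),$$

and the map $v\mapsto(A^{*T}v,PWv)$ is injective by Assumption 5.1(a). Hence (5.1) gives

$$e_k=O(\|c_k\|+\|P_kg_k\|)=O(\|d_k\|).$$

Let $\ell$ be the first index with $e_{\ell+1}\le\frac12e_1$, and let $S=\sum_{k\le\ell}\|\alpha_kd_k\|/e_1$. Then $S\ge\frac12$ and $\sum_{k\le\ell}\alpha_k=O(S)$. We sum (5.10), using (5.9) and the Cauchy–Schwarz inequality, to find

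$$\frac{S^2}\ell\le\sum_{k\le\ell}\frac{\|\alpha_kd_k\|^2}{e_1^2}=O\Big(\frac{1+S}\sigma\Big)=O\Big(\frac S\sigma\Big).$$

Since $S\ge\frac12$, this proves (b). □

## 6. Discussion

For the problems of Section 5, the number (4.2) is $O(\sqrt\sigma)$. By Lemma 4.5, our algorithm reduces the error by any prescribed factor in this many iterations, provided that it starts close enough to $x^*$ and its matrices are accurate enough. Parts (a) and (b) of Theorem 5.4 show that this order is the best possible for uncorrected monotone trust region steps, and that line searches need the square of it. The advantage of trust regions that Powell and Yuan (1991) describe informally is therefore real and can be quantified.

Part (c) supports their reluctance to demand sufficient decrease. It also shows that, if their steps are combined with the merit function $f+\sigma\|c\|$ and a fixed ratio threshold, then no radius rule can guarantee superlinear convergence. Our algorithm does not accept every decrease, however. It lowers its threshold during each run of restricted steps, until the threshold is small enough for the problem at hand. The term $\min[\frac14,\hat\Delta_k]$ in (2.2) keeps the threshold away from zero at points that are far from stationary.

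The results have several limitations.

- The function $H$ is fixed, so we have not analysed the adjustment of a penalty parameter. A stationary point of $\phi$ need not satisfy the constraints.
- Sections 3 and 4 require positive definite matrices, which Powell and Yuan do not. Convexity makes $d_k(\Delta)$ continuous, and without it condition (2.3) may have no solution.
- Only evaluations of the problem functions are counted. Step 3 may solve the convex subproblem (1.3) many times, and no numerical experiments are reported.
- Outside the case of Corollary 4.8, we have not proved one-step Q-superlinear convergence. We do not know whether some choice of radii achieves it in general.
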